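# Provable Intractability of Five Decision Problems in Gradient Flows of Quartic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a rational polynomial vector field of fixed degree on a product of spheres, such as a trigonometric vector field, can be reproduced over a horizon $T$ by the Euclidean gradient flow of a coercive quartic polynomial. The reproduction is exact up to a change of clock, and the size of the quartic is polynomial in that of the field and in $\log T$. We deduce the following for gradient flows of quartics, with the dimension part of the input and the coefficients written in binary. Predicting a trajectory over unit time, given a bound on its norm and a gap between the outcomes, is EXPTIME-complete. The same problem for a ball of initial conditions is coNEXP-complete. Convergence to a given nondegenerate local minimum is EXPTIME-hard. Local collision avoidance and inclusion of a ball in a region of attraction, shown NP-hard by Ahmadi, Majumdar and Tedrake, are coNEXP-hard. Without any complexity assumption, none of these problems has a polynomial time algorithm, and the last two have no certificates of polynomial size.

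## I. Introduction

Gradient systems $\dot X=-\nabla F(X)$ model overdamped mechanisms, navigation by artificial potentials, and descent methods in optimization and learning. When $F$ is a coercive polynomial, every trajectory converges to a critical point. The important questions are then where a trajectory goes, whether a set of initial conditions leads to a desired minimum, and whether an obstacle is met on the way.

Ahmadi, Majumdar and Tedrake [2] proved NP-hardness of ten qualitative properties of differential equations. They stressed that hardness already occurs for gradient systems, and they asked whether the problems are decidable. For general polynomial vector fields, Lyapunov stability [11] and asymptotic stability [15] are now known to be undecidable. These results cannot extend to gradient systems. There, an equilibrium is stable exactly when it is a local minimum [1], which can be tested in polynomial space [14]. Moreover, a convergent gradient trajectory has finite length and a limiting secant [12], and it does not oscillate [19], [20]. One might therefore expect the qualitative analysis of gradient flows to be no harder than elementary real algebra, and in particular to be possible in polynomial space. We show that this is false unless PSPACE $=$ NEXP, and we obtain lower bounds that need no assumption at all.

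The closest earlier result we know is due to Šíma and Orponen [17], who simulate polynomial space computations by continuous time symmetric Hopfield networks. Finding *some* approximate stationary point of gradient descent is also well understood [9]. Our lower bounds are of a higher order because the flow stores an exponentially long tape in the digits of a few coordinates.

This is also the source of the difficulty. The Jacobian of a gradient is symmetric, so whenever one variable drives another it is driven back. Separating scales makes this reaction exponentially small, but an exponentially small error still destroys the tape. We cancel the reaction exactly. A vector field with an added clock is a gradient for a suitable Riemannian metric (cf. [4]), and we realize that metric exactly on an algebraic manifold with a short description. The realization uses the twist of Nash [13], with an exponentially high frequency produced by repeated squaring. Isometric embeddings have been used to transfer dynamics before [12], [18]. The new point is an embedding that is exact, algebraic and computable in polynomial time, together with an exact reduction of the degree to four.

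After the preliminaries in Section II, we prove this simulation theorem in Section III. In Section IV we prove the following for gradients of coercive quartics:

- Prediction of one trajectory over unit time is EXPTIME-complete.
- Prediction for a ball of initial conditions is coNEXP-complete.
- Local collision avoidance is coNEXP-hard.
- Inclusion of the unit ball in a region of attraction is coNEXP-hard.
- Convergence of a given point to a given local minimum is EXPTIME-hard.

The first two are promise problems, defined in Section IV. The third and fourth are problems (h) and (c) of [2]. Throughout, the dimension is part of the input and numbers are written in binary. Unlike [2], we do not claim hardness in the strong sense. For the two problems from [2], our results rule out every complete family of efficiently checkable certificates of polynomial size, whether Lyapunov functions, barrier functions or anything else. Exponential size does not suffice either, unless NEXP $=$ coNEXP.

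We refer the reader to [5] for complexity in control and to [3] for the complexity classes.

## II. A few preliminaries on tensor powers and scalings

All input coefficients are rational. We write $\|U\|$ for the sum of the absolute values of the coefficients of $U$, and $B_r$ for the closed Euclidean ball of radius $r$ at the origin. A number is *exponentially bounded* if it is at most $2^{\mathrm{poly}(\text{input size})}$.

If $|x|^2=\rho$ and $v\cdot x=0$, then for every vector $v'$,
$$\big\langle D(x^{\otimes i})v,\;D(x^{\otimes i})v'\big\rangle=i\rho^{\,i-1}\,v\cdot v'. \tag{1}$$
This follows by expanding both derivatives, since each cross term contains the factor $v\cdot x$. Thus tensor powers embed a sphere isometrically up to a constant factor.

Translating or permuting coordinates preserves the class of gradient systems. For $c>0$, replacing $F$ by $cF$ speeds up time by the factor $c$, and replacing it by $c^2F(X/c)$ dilates all trajectories by the factor $c$.

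## III. Exact simulation of vector fields by quartic gradient flows

Let $N\subset\mathbb R^k$ be a product of unit spheres, and let $q$ be a polynomial vector field tangent to $N$. Trigonometric vector fields are the case where all the spheres are circles. Let $\theta$ be a further angle and $U$ a polynomial in $(x,\cos\theta,\sin\theta)$. For $\Lambda>0$, give $N\times S^1$ the metric
$$g=|dx-q\,d\theta|^2+\Lambda\,d\theta^2 .$$
The gradient flow of $U$ in this metric is
$$\dot x=q\,\dot\theta-\nabla_NU,\qquad \dot\theta=-\Lambda^{-1}\big(\partial_\theta U+q\cdot\nabla_NU\big), \tag{2}$$
where $\nabla_N$ is the usual gradient on $N$. If $U$ depends only on $\theta$, then $dx/d\theta=q(x)$.

**Theorem 3.1.** *Fix $d\ge1$. Given $N$, a tangent field $q$ of degree at most $d$, and an integer $\Lambda_0$, one can compute in polynomial time a rational $\Lambda\ge\Lambda_0$, an integer $C$, and a description of a $C$-Lipschitz embedding $\iota:N\times S^1\to B_C\subset\mathbb R^n$ whose first coordinates are $(x,\cos\theta,\sin\theta)$. Given in addition $U$ of degree at most $d$ with $\|U\|\le1$, one can compute in polynomial time a coercive quartic $F$ such that:*

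*(i) $\iota$ maps solutions of (2) to solutions of $\dot X=-\nabla F(X)$.*

*(ii) If $X(0)$ is within distance $r\le1/C$ of the image $\mathcal M$ of $\iota$, then $X(t)$ is within distance $re^{-t}$ of $\mathcal M$. The point of $N\times S^1$ obtained by normalizing the first coordinates of $X(t)$ satisfies (2) up to an error of at most $Cre^{-t}$.*

Note that $C$ does not depend on $U$. The proof takes three lemmas, in which we identify $\mathbb C$ with $\mathbb R^2$.

Let $Z(x)=(1,x,x^{\otimes2},\dots,x^{\otimes d})$ and write $2q=AZ$ with a rational matrix $A$. On $N$ the norm of $Z$ is constant, and (1) gives $|dZ|^2=\kappa|dx|^2$ for an integer $\kappa>0$. Choose $\nu=2^m\ge2\Lambda_0$ so large that $(2/\kappa)I-A^TA/\nu^2$ is diagonally dominant with positive diagonal.

The associated quadratic form is a nonnegative rational combination of the squares $Z_i^2$ and $(Z_i\pm Z_j)^2$. A nonnegative rational $a/a'=aa'/a'^2$ is a sum of polynomially many rational squares, by the binary expansion of $aa'$. We can therefore compute a rational matrix $B$ with
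$$B^TB+A^TA/\nu^2=(2/\kappa)I. \tag{3}$$
Put $b=2q/\nu$, and define $\xi(x,\theta)=(x,\zeta_0,\dots,\zeta_m,u,w)$ by
$$\zeta_0=e^{i\theta},\qquad \zeta_l=\zeta_{l-1}^2,\qquad u=BZ(x),\qquad w=(x+ib(x))\,\zeta_m. \tag{4}$$
Let $M$ be the image of $\xi$.

**Lemma 3.2.** *The manifold $M$ lies in a sphere $|\xi|^2=\rho$ with $\rho$ rational. Moreover $|d\xi|^2=4g$, with $4\Lambda=\nu^2|x|^2+\sum_{l=0}^m4^l$.*

*Proof.* Since $\zeta_m=e^{i\nu\theta}$,
$$dw=\zeta_m\big((dx-2q\,d\theta)+i(db+\nu x\,d\theta)\big).$$
Tangency gives $x\cdot b=0$ on $N$, so $\nu\,x\cdot db=-2q\cdot dx$. Hence
$$|dw|^2=4|dx-q\,d\theta|^2-3|dx|^2+|db|^2+\nu^2|x|^2d\theta^2 .$$
By (3), $|du|^2+|db|^2=2|dx|^2$. Adding $|dx|^2$ and the terms $|d\zeta_l|^2=4^ld\theta^2$ gives the metric. Finally, $|w|^2=|x|^2+|b|^2$ and $|u|^2+|b|^2=(2/\kappa)|Z|^2$, so $|\xi|$ is constant. ∎

Write the equations of $M$ as $h_\alpha(\xi)=0$. They are the equations of the spheres in $N\times S^1$ and the last three groups of equations in (4). Let $v$ be the image under $D\xi$ of the $g$-gradient of $U$.

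**Lemma 3.3.** *One can compute in polynomial time a polynomial $F_1$, linear in $U$ and of degree bounded in terms of $d$, with $\nabla F_1=v$ on $M$.*

*Proof.* By (2) and (4), the components of $v$ are polynomials in $\xi$ of bounded degree. For instance, its $\zeta_l$-component is $i2^l\zeta_l$ times the $\theta$-component of the gradient. By Lemma 3.2, $v-4\nabla U$ is normal to $M$. It suffices to write this vector as $\sum\mu_\alpha\nabla h_\alpha$ on $M$ with polynomials $\mu_\alpha$ of bounded degree. We can then take $F_1=4U+\sum\mu_\alpha h_\alpha$, as in Fletcher's penalty function [10].

For the equations defining $u$ and $w$, use the $u$- and $w$-components of the vector as multipliers, and subtract. The remainder has no $u$- or $w$-component. Since $|\zeta_l|=1$ on $M$, its $\zeta_l$-component can be written as $c_l\zeta_l$ with a complex polynomial $c_l$ of bounded degree.

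On $M$, the equation $\zeta_l-\zeta_{l-1}^2=0$ with multiplier $c\zeta_l$ contributes $c\zeta_l$ in position $l$ and $-2c\zeta_{l-1}$ in position $l-1$. So the multipliers $\big(\sum_{l'\ge l}2^{l'-l}c_{l'}\big)\zeta_l$ remove positions $1,\dots,m$, and their degrees do not grow with $m$.

What is left has only $x$- and $\zeta_0$-components and is normal to $N\times S^1$. The multiplier of each sphere equation is half the inner product of this vector with the corresponding unit block. ∎

Let $j$ bound the degrees of $F_1$ and of the $h_\alpha$. Put $\mathcal V(\xi)=(\xi,\xi^{\otimes2},\dots,\xi^{\otimes j})$, with ambient coordinates $X=(X^{(1)},\dots,X^{(j)})$.

**Lemma 3.4.** *One can compute in polynomial time a polynomial $F_2$, linear in $U$ and of degree at most four, with $\nabla F_2(\mathcal V(\xi))=D\mathcal V(\xi)v$ for $\xi\in M$.*

*Proof.* Let $\gamma=\sum_{i=1}^ji\rho^{i-1}$. Choose an affine function $\lambda(X)=\lambda_0+\sum\langle\lambda_i,X^{(i)}\rangle$ with $\lambda\circ\mathcal V=\gamma F_1$. Put $v_i=D(\xi^{\otimes i})\nabla F_1(\xi)$ and
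$$\mu_i=\sum_{l=i}^j\big(\rho^{\,l-i}v_i-\lambda_l\cdot\xi^{\otimes(l-i)}\big),\qquad \mu_{j+1}=0,$$
where the dot contracts the last indices. Each $\mu_i$ has degree at most $2j$ in $\xi$, so it can be written as a quadratic polynomial in $X$. Define
$$F_2=\lambda+\sum_{i=2}^j\big\langle\mu_i(X),\;X^{(i)}-X^{(i-1)}\otimes X^{(1)}\big\rangle .$$
On $M$ we have $v\cdot\xi=0$, and hence $v_{i+1}\cdot\xi=\rho v_i$. For $i\ge2$, the $X^{(i)}$-component of $\nabla F_2$ is therefore $\lambda_i+\mu_i-\mu_{i+1}\cdot\xi=v_i$. So $\nabla F_2-D\mathcal V\,v$ has only an $X^{(1)}$-component.

For every vector $v'$, both $\nabla F_2$ and $D\mathcal V\,v$ have inner product $\gamma\,v\cdot v'$ with $D\mathcal V\,v'$. For the first this follows from $F_2\circ\mathcal V=\gamma F_1$, and for the second from (1). Since the $X^{(1)}$-component of $D\mathcal V\,v'$ is $v'$, the remaining component vanishes too. ∎

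*Proof of Theorem 3.1.* Let $\iota=\mathcal V\circ\xi$. Let $H(X)$ be the quadratic map that lists the expressions $X^{(i)}-X^{(i-1)}\otimes X^{(1)}$, the $h_\alpha$ written as affine functions of $X$, and $|X|^2-\sum_{i=1}^j\rho^i$. Set
$$F=F_2+K|H|^2 .$$
Since $H$ vanishes on $\mathcal M$, (i) holds for every $K$. The last entry of $H$ makes $F$ coercive once $K>\|F_2\|$.

Let $X$ be at distance $\Delta\le1/2$ from $\mathcal M$. Normalize its first blocks and recompute the other coordinates from (4) and $\mathcal V$. Each of the $m$ squarings multiplies the error by at most $3$, and the remaining steps have bounded depth. Hence $\Delta\le C_1|H(X)|$ with $C_1$ exponentially bounded. Enlarge $C_1$ so that it also bounds the second derivatives of $H$ and of $F_2$ near $\mathcal M$, for all $U$ with $\|U\|\le1$.

Let $Y$ be a nearest point of $\mathcal M$ and put $E=X-Y$. Then $|DH(X)E-H(X)|\le C_1\Delta^2$. For $\Delta\le1/(2C_1^2)$ this gives
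$$\langle E,\nabla F(X)-\nabla F(Y)\rangle\ \ge\ -C_1\Delta^2+K|H(X)|^2\ \ge\ \Delta^2, \tag{5}$$
provided $K\ge C_1^2(C_1+1)$. The trajectory through $Y$ stays in $\mathcal M$, so the upper right derivative of $\Delta$ is at most $-\Delta$. This proves the first claim in (ii).

The error in (2) is a function of $X$ that vanishes on $\mathcal M$ and has an exponentially bounded Lipschitz constant. This proves the second claim. ∎

**Corollary 3.1.** *Fix $d$, and let $\varphi$ be the flow of a tangent field $q$ of degree at most $d$. Given an integer $T$ in binary, one can compute in polynomial time a coercive quartic and an embedding $\iota$ with the following property. The gradient trajectory from $\iota(x,0)$ has first coordinates $\varphi_{T\theta(t)}(x)$, where $\theta(t)=\arctan\sinh t$.*

*Proof.* Apply the theorem to $Tq$ and $U=-\sin\theta$, and multiply $F$ by $\Lambda$. ∎

**Remark 3.1.** Some dependence on $T$ is unavoidable. A gradient trajectory of a quartic has length at most $R\,2^{O(n)}$ inside $B_R$ [8]. Reproducing a rotation for time $T$ thus requires $n+\log R=\Omega(\log T)$.

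## IV. Complexity of several qualitative properties of gradient flows

Below, $X(t)$ solves $\dot X=-\nabla F(X)$, and $X_1$ is its first coordinate.

**Theorem 4.1.** *The following hold under polynomial time many-one reductions, even when $F$ is restricted to be a coercive quartic.*

*(a) Prediction of a trajectory is EXPTIME-complete. The input includes rationals $R,c>0$. The trajectory from the origin is promised to stay in $B_R$ for $t\le1$, and to satisfy either $X_1(1)\le c$ or $X_1(1)\ge2c$. The question is whether $X_1(1)\le c$.*

*(b) Prediction for a ball is coNEXP-complete. All trajectories from $B_1$ are promised to stay in $B_R$ for $t\le1$, and either all have $X_1(1)\le c$ or one has $X_1(1)\ge2c$. The question is whether the former holds.*

*(c) Local collision avoidance is coNEXP-hard. Given a polytope $\mathcal S$, the question is whether there is $r>0$ such that $X(t)\notin\mathcal S$ for all $X(0)\in B_r$ and all $t\ge0$.*

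*(d) Inclusion of a ball in the region of attraction is coNEXP-hard. The question is whether $X(t)\to0$ for all $X(0)\in B_1$.*

*(e) Convergence to a given minimum is EXPTIME-hard. Given a rational $X(0)$, the question is whether $X(t)\to0$.*

*In (d) and (e), the origin may be assumed to be a nondegenerate local minimum.*

We first build a vector field, not yet a gradient, that runs a computation. The stack encoding follows [16] and the two-phase clock follows [7]; see also [6]. We give a full proof because we need control of every initial condition in a neighborhood of the origin.

Put $\beta_0=10^{-4}$. For a polynomial map $V:\mathbb R^k\to\mathbb R^k$, let $\varphi_\theta$ be the flow of
$$da/d\theta=V(s),\qquad s_i=\tanh a_i .$$
Call a point $y$ *accepting* if the first coordinate of $\varphi_\theta(y)$ is at least $2$ for all $\theta\in[1/2,2]$. Given $\delta_0>0$, put
$$\Omega_\beta=\{a:\ |a_2|\le2\beta,\ \ |a_i|\le\delta_0\beta\ \text{ for } i\ne2\},\qquad \Omega=\Omega_{\beta_0}.$$

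**Lemma 4.2.** *Fix a language $\mathcal L\in\mathrm{NEXP}$. From a word $\mathsf w$ one can compute in polynomial time an integer $n_0\ge2^{|\mathsf w|}$, a rational $\delta_0\in(0,10^{-4})$, and a map $V$ of degree at most six. The map $V$ does not depend on $s_1$, its component $V_2$ vanishes on the $s_2$-axis, and:*

*(i) If $\mathsf w\notin\mathcal L$, the first coordinate of $\varphi_\theta(y)$ is at most $0.1$ for all $y\in\Omega$ and $\theta\in[-\delta_0,2]$.*

*(ii) If $\mathsf w\in\mathcal L$ and $10^{-n_0}\le\beta\le\beta_0$, every path in $\Omega_\beta$ from $\{a_2\le-\beta\}$ to $\{a_2\ge\beta\}$ contains an accepting point.*

*If $\mathcal L\in\mathrm{EXPTIME}$, one can arrange that every point of $\Omega$ is accepting when $\mathsf w\in\mathcal L$.*

*Proof.* **The machine.** We use a deterministic machine with states $0,\dots,Q-1$ and three infinite binary stacks. It starts in state $0$. At each step it reads the three top digits, changes state, and pushes, pops or does nothing on each stack. In the accepting state it does nothing forever.

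The machine first pops the third stack through its first $1$. It then writes end markers and $\mathsf w$ on the first two stacks, and never pops these below their initial level. It uses them as the tape of a nondeterministic machine for $\mathcal L$, reading the choices from the third stack.

If $\mathsf w\notin\mathcal L$, no initial contents lead to acceptance. If $\mathsf w\in\mathcal L$, some third stack beginning with $0^{n_0}1$ leads to acceptance within $3n_0$ steps. Here $Q$ is polynomial in $|\mathsf w|$, and $n_0\ge\max(10,2^{|\mathsf w|})$ is exponentially bounded. For $\mathcal L\in\mathrm{EXPTIME}$, we let the machine ignore the third stack.

**The step map.** State $i$ is stored as $z_0=i/Q$. A stack $d_0d_1\dots$ is stored as $\sum d_i10^{-i}$ in one of the registers $z_1,z_2,z_3$. Pushing $d$ is the map $z\mapsto d+z/10$, and popping $d$ is its inverse. A fifth register $z_4$ records faults.

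Let $\psi(v)=3v^2-2v^3$, let $\ell$ be a large even integer, and put $\tau=2^{-2^{\ell/2}}$. The *test* with center $c$ and radii $r_1<r_2$ is
$$\psi^{\circ\ell}\Big(\tfrac12+\tfrac{r_1^2+r_2^2}{40}-\tfrac{(v-c)^2}{20}\Big).$$
We use the following tests:

- *wide* tests with radii $(0.16,0.18)$, centered at $0$ and $1$, for each stack;
- wide tests with radii $(0.16/Q,0.18/Q)$, centered at each $i/Q$, for $z_0$;
- *narrow* tests $N_0,N_1$ with radii $(0.12,0.14)$, centered at $0$ and $1$, for $z_1,\dots,z_4$.

For $|v|\le2$ the argument of $\psi^{\circ\ell}$ lies in $[0,1]$. The map $\psi$ is increasing there, repels geometrically from $1/2$, and converges quadratically to $0$ and $1$. So if $\ell$ exceeds a suitable multiple of $\log Q$, a test is at least $1-\tau$ for $|v-c|\le r_1$ and at most $\tau$ for $|v-c|\ge r_2$. We take $\ell=O(\log(Qn_0))$ so large that $2^{O(\ell)}\tau\le\sqrt\tau$ in the estimates below, and $10^{16n_0+5}Q\sqrt\tau\le1$.

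For $i\le3$, define $\Phi_i(z)$ as a sum over all states and triples of top digits. Each term is the product of the four corresponding wide tests and the new value of $z_i$ prescribed by the machine. Also put
$$\Phi_4=1-N_0(z_4)\prod_{i=1}^3\big(N_0(z_i)+N_1(z_i)\big).$$
At most one product of wide tests exceeds $\tau$, and for that product the new values lie in $[-1.8,1.8]$. Thus $\Phi$ maps $[-2,2]^5$ into $[-1.9,1.9]^5$.

**The differential equation.** We describe it in the time $t=50n_0\theta$. Every variable other than $a_1$ is read as $v=100s_i$, and $z_3=100s_2$. To *drive $v$ to $f$ with gate $G$* means to set $da_i/dt=2^\ell G(f-v)/100$. Then
$$dv/dt=(1-s_i^2)\,2^\ell G\,(f-v),$$
and $1-s_i^2\ge0.999$ for $|v|\le2$.

The clock consists of two coordinates $i,j$ with
$$da_i/dt=-(1-s_j^2)s_j,\qquad da_j/dt=(1-s_i^2)(s_i+0.01).$$
The point $(100s_i+1,\,100s_j)$ moves on a circle of radius close to $1$. Its phase $\omega$ starts near $0$ and grows at a rate in $[0.999,1]$. Two more tests $G_\pm$, with centers $\pm1$ and radii $(1/4,1/2)$, are applied to $100s_j$.

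Each test is computed by a chain of $\ell$ variables. Each of these is driven with gate $1$ to the image under $\psi$ of its predecessor, and the last one stands for the test in all formulas. A copy $\tilde z$ of the registers is driven to $\Phi$ with gate $G_+$, and $z$ is driven to $\tilde z$ with gate $G_-$. Finally, $da_1/dt$ is the product of $G_+$, $N_0(z_4)$, and the wide test for the accepting state.

The resulting $V$ has degree at most six and does not involve $s_1$. Its component $V_2$ has the coordinate $G_-$ as a factor, so it vanishes on the $s_2$-axis.

**One period.** The chain variables stay in $[-1/4,5/4]$, where $\psi$ is $2$-Lipschitz and takes values in $[0,1]$. Suppose the input of a chain stays in an interval $J\subset[0,1]$ from time $t_0$ on. The distance $e_i$ from its $i$th variable to $\psi^{\circ i}(J)$ satisfies $\dot e_i\le2^\ell(2e_{i-1}-0.99e_i)$. By induction,
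$$e_i\le2\cdot5^i\exp\big(-2^{\ell-1}(t-t_0)\big).$$
So after a delay of $0.1$, the output is within $\tau$ of $\psi^{\circ\ell}(J)$.

Start in $\Omega_\beta$. Until the phase reaches $0.2$, both clock tests have inputs in their lower range. Induction along the chains gives $|G_\pm|\le\max(100\delta_0\beta,\tau)$. The registers therefore move by $O(Q2^\ell(\delta_0\beta+\tau))$ during this time. Choose $\delta_0$ so small that this is at most $\beta/Q$, and so that $\delta_0(Q+\sup|V|)\le10^{-3}$, the supremum being taken over $[-1,1]^k$.

From then on, $G_+=O(\tau)$ outside the phases $(0.5,2.8)$ and $G_+=1-O(\tau)$ on $(1,2.2)$, modulo $2\pi$. The same holds for $G_-$ with a shift by $\pi$. Let $z^n$ be the value of $z$ at phase $2\pi n+0.2$.

In the following half period, $z$ moves by $O(2^\ell\tau)$. The chains settle before $G_+$ opens, and $\tilde z$ then relaxes to $\Phi(z^n)$. In the next half period, $\tilde z$ is frozen in the same sense and $z$ relaxes to it. Both stay in $[-2,2]^5$, and
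$$|z^{n+1}-\Phi(z^n)|\le\sqrt\tau .$$
At most $16n_0$ periods begin before $\theta=2$.

**Correctness.** Call $z^n$ *legible* if each stack register is within $0.14$ of $0$ or $1$. While this holds, all wide tests are within $\tau$ of $0$ or $1$, and the machine's instruction is executed with error $O(\sqrt\tau)$. Errors grow by a factor of at most $10$ per step, so they stay below $10^{-3}$.

A pop exactly undoes the matching push, and pushing $d$ onto a legible value gives a value within $0.115$ of $d$. Hence every stack cell is read consistently. Up to and including the first illegible step, the states are those of a true run on some initial contents. After an illegible step, $z_4$ is close to $1$ and remains so, which shuts off the output.

If $\mathsf w\notin\mathcal L$, it follows that $da_1/dt=O(\sqrt\tau)$ after phase $0.2$. Before that phase, and for $\theta\in[-\delta_0,0]$, the choice of $\delta_0$ keeps $|a_1|\le0.01$. This proves (i).

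Along a path as in (ii), $z_3^0$ varies continuously and covers $[-90\beta,90\beta]$. So at some point it equals the code of the good third stack, which lies in $[0,2\cdot10^{-n_0}]$. From that point on the path, every stack register is within $0.12$ of its top digit at each step, and $z_4$ stays near $0$. The machine accepts by period $3n_0$, and each later period adds at least $1$ to $a_1$. Three such periods end before $\theta=1/2$. This proves (ii). In the deterministic case the same argument applies to every point of $\Omega$. ∎

*Proof of Theorem 4.1.* **The common setting of the reductions.** Take $V$ from Lemma 4.2. Let $L\ge\max(k,1/(\delta_0\beta_0))$ be an exponentially bounded integer that bounds the norm and the Lipschitz constant of $a\mapsto V(\tanh a)$.

Let $N$ be a torus with $k+2$ angles, whose sines we call $s_1,\dots,s_k,\chi,\tilde\chi$. Let $q$ move the $i$th angle $\vartheta_i$ at the rate $V_i(s)\cos\vartheta_i$ for $i\le k$, and fix the last two angles. Apply Theorem 3.1 with $d=8$ and $\Lambda_0=L^5$, and assume $C\ge\Lambda$. Translate and permute the coordinates so that the point with all angles zero is the origin, and so that $X_1=s_1$ on $\mathcal M$.

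Our potentials $U$ will be polynomials in $s,\chi,\tilde\chi,\cos\theta,\sin\theta$ of degree at most six, with $\|U\|\le1/100$. For angles in $(-\pi/2,\pi/2)$, put $a_i=\operatorname{artanh}s_i$. Then (2) becomes
$$\dot a=V\dot\theta-\nabla_sU,\qquad \dot\theta=-\frac1\Lambda\Big(\partial_\theta U+\sum_i(1-s_i^2)V_i\,\partial_{s_i}U\Big),\qquad \frac d{dt}\operatorname{artanh}\chi=-\partial_\chi U, \tag{6}$$
and likewise for $\tilde\chi$.

All right-hand sides in (6) are at most $1/4$. Passing from an angle to its coordinate $a_i$ multiplies errors by $\cosh a_i$. For small $r$, Theorem 3.1(ii) therefore keeps each such coordinate below $1+t/2$ in absolute value. After enlarging $C$, we obtain:

> $(*)$ For $r\le C^{-2}$, every gradient trajectory from $B_r$ gives a solution of (6) with initial value of norm at most $Cr$ and with errors at most $Cre^{-t/2}$. On $\mathcal M$ there are no errors.

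We follow the computation through its effective initial condition $y=\varphi_{-\theta}(a)$. If $\dot a=V\dot\theta+f$, then $\dot y=D\varphi_{-\theta}\,f$. Since $V$ does not depend on $s_1$, we obtain:

> $(**)$ The first component of $f$ moves only $y_1$, and at the same rate. The effect of the other components on $y$ is amplified by at most $e^{L|\theta|}$.

Finally, fix a rational $\delta\in(0,C^{-30}]$ of polynomial size with $\sqrt{1-\delta^2}$ rational, and put $r_0=3C\delta$. We have $\delta\ge10^{-n_0}$ for all but finitely many words, and these can be handled by a table.

**(a)** Take $\mathcal L\in\mathrm{EXPTIME}$ and $U=-\frac1{100}\sin\theta$. The trajectory from the origin has $a=\varphi_\theta(0)$. At time $100\Lambda$ it has $\theta=\arctan\sinh1>1/2$. Then $X_1\le0.1$ if $\mathsf w\notin\mathcal L$, and $X_1\ge0.9$ otherwise. Multiply $F$ by $100\Lambda$, and take $c=1/4$ and $R=3C$.

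For the upper bound, let $\Gamma$ be an exponentially bounded integer that exceeds $1/c$ and bounds $\nabla F$ and its derivative on the complex ball of radius $R+2$. Solutions starting in $B_{R+1}$ are analytic on time discs of radius $1/\Gamma$, and errors grow by at most $e^{\Gamma}$ in unit time. So $2\Gamma$ Taylor steps suffice, with a number of terms and of bits polynomial in $\Gamma$ and the input size.

**(b)** Take $\mathcal L\in\mathrm{NEXP}$ and the same $U$, and start in $B_{r_0}$. For $t\le20L$ we have $|\theta|\le1/L$. Afterwards, $\theta\in[-\delta_0,2]$ and the errors in $(*)$ have total at most $2Cr_0e^{-10L}$. By $(**)$, $|y|\le(L+10)Cr_0$ at all times, so $y\in\Omega$. If $\mathsf w\notin\mathcal L$, this gives $X_1\le1/4$ throughout.

If $\mathsf w\in\mathcal L$, the segment $|a_2|\le2\delta$ of the $a_2$-axis contains an accepting point, and its image lies in $B_{r_0}$. Rescaling time as in (a) and dilating by $1/r_0$ proves hardness.

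For the upper bound, a trajectory with $X_1(1)\ge2c$ is certified by guessing its initial point to exponentially many bits and running the algorithm of (a).

**(c)** We make the origin unstable, so that arbitrarily small balls spread over all nondeterministic choices. Let $b(s_2)=\big(s_2^2-(3\beta_0/2)^2\big)^2$ and
$$U=10^{-3}\big[(1-\chi^2)(2+b(s_2))-\chi^2\sin\theta\big].$$
Let $\mathcal S=\{X: X_1\ge1/2,\ |X_i|\le2C\text{ for all }i\}$. Use the time $\sigma=10^{-3}t$, put $f=(1-\chi^2)\,db/ds_2$, and let $e_i$ be the $i$th unit vector. Then (6) reads
$$(\operatorname{artanh}\chi)'=2\chi(2+b+\sin\theta),\qquad a'=V\theta'-fe_2,\qquad \Lambda\theta'=\chi^2\cos\theta-(1-s_2^2)V_2f .$$
Take $r$ so small that the initial values and the errors in $(*)$ have total $E\le e^{-20L}$.

Let $\sigma_0\le\infty$ be the first time at which $|\operatorname{artanh}\chi|=1$, and put $\sigma_1=\sigma_0+10L$. The first equation gives $\int_0^{\sigma_0}|\chi|\le1$, so $\int_0^{\sigma_1}\chi^2\le11L$.

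Let $J$ and $\Theta$ be the integrals of $|f|$ and $|\theta'|$ up to any finite time $\sigma\le\sigma_1$. The force $-f$ reduces the distance from $a_2$ to the nearer of the two wells of $b$ at the rate $|f|$. Hence
$$J\le2\beta_0+L\Theta+E,\qquad \Theta\le(11L+LJ)/\Lambda+E,$$
and so $\Theta\le12L^{-4}$. Up to time $\sigma_1$, therefore, everything except the force $-f$ displaces $a$ by at most $13L^{-3}$ in total, and $|y-a|\le13L^{-3}$. It follows that $y\in\Omega_{0.9\beta_0}$.

After $\sigma_0$ we have $1-\chi^2\le e^{-2(\sigma-\sigma_0)}$, so $\int_{\sigma_1}^\infty|f|\le2e^{-20L}$. Thus $\theta$ stays in $[-\delta_0,2]$, and it tends to $\pi/2$ if $\sigma_0$ is finite. By $(**)$, $y$ moves by at most $e^{-17L}$ after $\sigma_1$, and it remains in $\Omega$. If $\mathsf w\notin\mathcal L$, no trajectory from $B_r$ meets $\mathcal S$.

Now let $\mathsf w\in\mathcal L$ and let $r'>0$ be arbitrarily small. Consider the initial points on $\mathcal M$ with $|a_2|\le r'$, $\chi=\chi_0$, and all other variables zero. For $\chi_0=0$ the $a_2$-axis is invariant, because $V_2$ vanishes on it, and the two endpoints flow to the two wells. Fix $\chi_0\in(0,r')$ so small that both endpoints come within $\beta_0/10$ of their wells before $\sigma_0$.

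Since $\chi'>0$, the time $\sigma_1$ is finite and depends continuously on the initial point. So $y(\sigma_1)$ traces a path in $\Omega$ from $\{a_2\le-\beta_0\}$ to $\{a_2\ge\beta_0\}$. By Lemma 4.2(ii), one of its points is accepting. The later motion of $y$ changes $a_1$ by at most $e^{-15L}$, so the corresponding trajectory enters $\mathcal S$.

**(d)** Here trajectories must leave the ball to compute, and then return to its center while their energy keeps decreasing. We arrange this with a potential that has a flat shoulder. Let $p=\tilde\chi/\delta$ and
$$W(p)=3p^4-8p^3+6p^2 .$$
Then $W\ge0$, $W(1)=1$ and $dW/dp=12p(1-p)^2$. Put
$$U=\delta^5\Big[W(p)(4-\sin\theta-2\chi)+1-\cos\theta+\tfrac12\chi^2+\delta^2(1-\chi^2)|s|^2+\delta^6p^2\big(\tfrac12-s_1\big)\Big].$$
We have $\|U\|\le120\delta$, and $U$ has a nondegenerate minimum at the origin. The Hessian of $F$ at the origin preserves the tangent space of $\mathcal M$ and is positive on it. By (5), it is positive on the normal space too. So the origin is a nondegenerate local minimum of $F$.

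In the time $\sigma=\delta^5t$, the system (6) reads
$$\begin{aligned}
p'&=-\delta^{-2}(1-\delta^2p^2)\,p\,\big[12(1-p)^2(4-\sin\theta-2\chi)+\delta^6(1-2s_1)\big],\\
(\operatorname{artanh}\chi)'&=2W(p)-\chi\,(1-2\delta^2|s|^2),\\
a'&=V\theta'-2\delta^2(1-\chi^2)s+\delta^6p^2e_1,\\
\Lambda\theta'&=W(p)\cos\theta-\sin\theta+\eta,
\end{aligned}\tag{7}$$
where $|\eta|\le L(2\delta^2|s|+\delta^6p^2)\le\delta$. The factor $4-\sin\theta-2\chi$ lies in $[1,7]$. Hence the bracket in the first equation is at least $8(1-p)^2$ whenever $|1-p|\ge0.9\delta^3$.

Consider a trajectory from $B_{r_0}$. By $(*)$, its initial values and errors have total at most $9C^2\delta$. The errors after $\sigma=\delta/2$ have total at most $e^{-1/\delta}$. It follows from (7) that $|p|\le10C^2$ and $\theta\in[-\delta_0,2]$ at all times, and that $p\le1+\delta$ for $\sigma\ge\delta$. The right-hand sides for the other variables are at most $C^{10}$, so these variables are at most $\sqrt\delta$ at $\sigma=\delta$.

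*Step 1: a trajectory that leaves the shoulder converges to the origin.* Suppose $p\le1-\delta^3$ at some time $\sigma\ge\delta$. Then the bracket stays positive and $p\to0$. The second equation gives $\chi\to0$. The velocity of a gradient trajectory of a coercive polynomial tends to zero, so $\theta'\to0$. The third equation now gives $a\to0$, and the fourth gives $\theta\to0$. Since the distance to $\mathcal M$ also tends to zero, $X\to0$.

*Step 2: on the shoulder, the computation is not disturbed.* While $1-\delta^3\le p\le1+\delta$, we have $|W-1|\le0.01$. Hence $(\operatorname{artanh}\chi)'\ge0.98$ and $1-\chi^2\le5e^{-\sigma}$. The restoring force $2\delta^2(1-\chi^2)s$ then has norm at most $\delta^2Le^{-\sigma}$.

Up to $\sigma_1=10L$ we have $|\theta|\le1/L$. By $(**)$, the restoring force moves $y$ by at most $3\delta^2L$ before $\sigma_1$, and by at most $e^{-8L}$ afterwards. The force $\delta^6p^2e_1$ only increases $y_1$, at a rate of at most $2\delta^6$.

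*Step 3: the case $\mathsf w\notin\mathcal L$.* Suppose $p>1-\delta^3$ on $[\delta,6/\delta]$. By Step 2, $y\in\Omega$ on this interval, so $s_1\le0.1$. Then $p$ drops to $1+\delta^3$ within time $1/\delta$, and continues to fall at a rate of at least $\delta^4/2$. It reaches $1-\delta^3$ before time $6/\delta$, a contradiction. By Step 1, every trajectory from $B_{r_0}$ converges to the origin.

*Step 4: the case $\mathsf w\in\mathcal L$.* Consider the initial points on $\mathcal M$ with $p=1$, $|a_2|\le3\delta/2$, and all other variables zero. They lie in $B_{r_0}$. While $|1-p|\le\delta^3/20$ we have $|p'|\le4\delta^4$, so this inequality persists up to time $2\Lambda$.

By Step 2, $y(\sigma_1)$ traces a path in $\Omega_\delta$ from $\{a_2\le-\delta\}$ to $\{a_2\ge\delta\}$. Choose the initial point for which $y(\sigma_1)$ is accepting. The angle $\theta$ passes $1/2$ before time $2\Lambda$, and it cannot return below $1/2$ while $p$ stays on the shoulder. By Step 2, $s_1\ge0.9$ during that time.

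At $p=1-\delta^3/20$, the bracket in (7) is then at most $(0.21-0.8)\delta^6<0$, so $p'>0$. At $p=1+\delta^3$ we have $p'<0$. Hence $p$ stays on the shoulder forever, and this trajectory does not converge to the origin. Dilating by $1/r_0$ completes the proof of (d).

**(e)** Use the construction of (d) with $\mathcal L\in\mathrm{EXPTIME}$. Start at the point of $\mathcal M$ with $p=1$ and all other variables zero. This point is rational and has polynomial size, because $\sqrt{1-\delta^2}$ is rational and all $\zeta_l$ equal $1$. If $\mathsf w\in\mathcal L$, every point of $\Omega$ is accepting, so Step 4 applies to it. Otherwise Step 3 applies. The trajectory converges to the origin exactly when $\mathsf w\notin\mathcal L$, and EXPTIME is closed under complement. ∎

**Corollary 4.1.** *None of the problems (a)–(e) has a polynomial time algorithm. Problems (c) and (d) belong to neither NP nor coNP, and they do not belong to NEXP unless $\mathrm{NEXP}=\mathrm{coNEXP}$.*

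*Proof.* The first claim follows from $\mathrm P\ne\mathrm{EXPTIME}$. If (c) or (d) were in NP or coNP, we would get $\mathrm{coNEXP}\subseteq\mathrm{EXPTIME}$. Then $\mathrm{NEXP}=\mathrm{coNEXP}$, and hence $\mathrm{NEXP}=\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem [3]. The last claim is immediate from coNEXP-hardness. ∎

## V. Conclusions and open problems

Over an exponentially long horizon, gradient flows of quartics can do whatever a trigonometric vector field of fixed degree can do. Local stability of a gradient system is decidable in polynomial space, but questions about where its trajectories travel are provably intractable. For the two prediction problems we have determined the complexity exactly.

We have no matching upper bounds for problems (c)–(e), and we do not know whether they are decidable for gradient systems. Our reductions use a growing dimension and coefficients with polynomially many bits. It would be interesting to know whether small integer coefficients suffice, whether cubic potentials suffice, and whether prediction has a polynomial time algorithm in each fixed dimension.
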